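\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\mA{{\bm{A}}}
\def\mM{{\bm{M}}}
\def\va{{\bm{a}}}
\def\vb{{\bm{b}}}
\def\vc{{\bm{c}}}
\def\ve{{\bm{e}}}
\def\vr{{\bm{r}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}

\title{A Short Proof of the Weighted Randomized Kaczmarz Bound\\ for Sparsely Corrupted Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the main theorem of Chen, Cheng, He, Kryshchenko, Chi, Ma, and Haddock on the generalized weighted randomized Kaczmarz method. The theorem bounds the expected squared error after one step on a corrupted linear system, for any non-increasing weighting of the residual magnitudes. We write the expected change in squared error as a difference of two sums of nonnegative terms and estimate each sum once. This removes both auxiliary constructions of the original proof, namely a partition of the corrupted rows and a reweighted matrix. The argument gives the same constants, and its intermediate step is a stronger inequality that can hold with equality.
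\end{abstract}

\section{Introduction}

Kaczmarz methods~\cite{kaczmarz} are a standard tool for large linear systems because each update is a projection onto a single equation. With suitably randomized row selection, they converge linearly in expectation on consistent systems~\cite{sv}. On a \emph{corrupted} system, however, one projection onto a wrong equation can undo all earlier progress. In this setting, one observes $\mA\in\mathbb{R}^{m\times n}$ and $\vb=\mA\vx^*+\vc$, where the unknown vector $\vc$ is sparse but may have large entries, and one wishes to recover $\vx^*$.

Chen et al.~\cite{chen} recently proposed the \emph{generalized weighted randomized Kaczmarz (GWRK) method}, which can guard against corruption by making rows with large residuals unlikely to be drawn. Their main result~\cite[Theorem~3]{chen} bounds the expected squared error after one step by a contraction term plus a horizon term. Its proof divides the corrupted rows into `fast' and `slow' sets and passes through the singular values of a matrix that changes with the iterate. Neither object appears in the statement, which leads us to ask: \emph{Can the bound be read directly from the sampling probabilities?} We show that it can.

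We fix notation in Section~\ref{sec:notation}, list our contributions in Section~\ref{sec:contributions}, and describe the earlier arguments in Section~\ref{sec:related}. The theorem and its complete proof are in Section~\ref{sec:main}.

\subsection{Notation}\label{sec:notation}

Let $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. The rows of $\mA$ are $\va_1^\top,\dots,\va_m^\top$, and $\mA_S$ is the submatrix with rows in $S\subset[m]$. The corrupted rows are indexed by $C=\operatorname{supp}(\vc)$ and the uncorrupted rows by $C^c=[m]\setminus C$. The smallest corruption magnitude is $\gamma=\min_{j\in C}|c_j|$. An iterate $\vx^{(t)}$ has error $\ve^{(t)}=\vx^{(t)}-\vx^*$ and residual $\vr^{(t)}=\mA\vx^{(t)}-\vb=\mA\ve^{(t)}-\vc$. We write $\mathbb{E}_{t-1}$ for expectation given $\vx^{(t-1)}$. Finally, for a matrix $\mM$ with $n$ columns,
\[
s_{\min}(\mM):=\min_{\|\vv\|=1}\|\mM\vv\|.
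\]
Remark~\ref{rem:rank} compares this with the convention in~\cite{chen}.

\subsection{Contributions}\label{sec:contributions}

\begin{enumerate}
\item \textbf{A direct proof.} We prove~\cite[Theorem~3]{chen}, with the same weighting functions and constants, from the Pythagorean theorem and one bound on the weight of each row (Theorem~\ref{thm:main}). All corrupted rows are treated alike, no auxiliary matrix is formed, and no earlier result on Kaczmarz methods is invoked.

\item \textbf{A stronger inequality along the way.} The proof first gives a bound in which the contraction and horizon terms share a denominator. It certifies expected decrease under a weaker condition (Remark~\ref{rem:descent}) and is attained by threshold weights (Section~\ref{sec:threshold}).
\end{enumerate}

\subsection{Related Work}\label{sec:related}

We recall three lines of analysis, assuming throughout that the rows of $\mA$ have unit norm.

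\subsubsection{Randomized Kaczmarz method}

Strohmer and Vershynin~\cite{sv} obtained the rate of the randomized Kaczmarz (RK) method by averaging the Pythagorean theorem over the rows. Needell~\cite{needell} observed that a perturbation of the right-hand side adds an orthogonal component to the error after each projection. In the form given by Zouzias and Freris~\cite{zf}, the resulting bound for uniform sampling and $\mA$ of full column rank is
\begin{equation}\label{eq:noisy}
\mathbb{E}_{t-1}\|\ve^{(t)}\|^2\le\Big(1-\frac{s_{\min}^2(\mA)}{m}\Big)\|\ve^{(t-1)}\|^2+\frac{\|\vc\|^2}{m}.
\end{equation}
Our proof uses Needell's decomposition and follows the pattern of~\eqref{eq:noisy}. The first factor $1/m$ becomes a lower bound on the probability of each uncorrupted row, and the second becomes an upper bound on the probability of each corrupted row.

\subsubsection{Quantile randomized Kaczmarz methods}

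The quantile RK method of Haddock, Needell, Rebrova, and Swartworth~\cite{hnrs} projects only onto rows whose residual magnitudes lie below a chosen quantile. Its analyses~\cite{hnrs,steinq} distinguish whether the sampled row is corrupted, and weigh the expected loss in that event against the expected gain otherwise.

\subsubsection{Weighted randomized Kaczmarz methods}

Steinerberger~\cite{steinw} studied sampling in proportion to a positive power of the residual magnitude. GWRK~\cite{chen} includes both this rule and quantile sampling. The proof in~\cite{chen} is the closest work to ours, and it is the only earlier proof of the theorem that we know.

That proof also groups terms by whether the row is corrupted. A corrupted row then contributes a multiple of $c_j^2-\langle\va_j,\ve^{(t-1)}\rangle^2$. This quantity can have either sign, so the fast and slow sets are introduced to sort the signs before the weights are bounded. The weights of the uncorrupted rows are absorbed into a matrix $\tilde{\mA}_{C^c}$, a bound is proved in terms of $s_{\min}(\tilde{\mA}_{C^c})$, and a second estimate takes the weights out again.

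We start from the same one-step identity, and our elementary estimates also occur in~\cite{chen}. The difference is that we group terms by their \emph{sign}. Each sum then has nonnegative terms, so its weights can be bounded immediately and the two constructions become unnecessary.

\section{A direct analysis of weighted sampling for corrupt linear systems}\label{sec:main}

Algorithm~\ref{alg:gwrk} restates the method. The weighting function $f_t$ used in step $t$ may depend on $\vr^{(t-1)}$, so it is a fixed function once we condition on $\vx^{(t-1)}$.

\begin{algorithm}[H]
\caption{GWRK (Chen et al.~\cite{chen})}\label{alg:gwrk}
\begin{algorithmic}
\State \textbf{Inputs:} $\mA$ with unit rows, $\vb$, $\vx^{(0)}$, a rule for choosing $f_t$, number of steps $T$
\For{$t=1,\dots,T$}
\State $\vr^{(t-1)}=\mA\vx^{(t-1)}-\vb$
\State $w_j=f_t(|r_j^{(t-1)}|)$ for $j\in[m]$, and $W=w_1+\dots+w_m$
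\State Draw $j\in[m]$ with probability $w_j/W$
\State $\vx^{(t)}=\vx^{(t-1)}-r_j^{(t-1)}\va_j$
\EndFor
\State \textbf{Return} $\vx^{(T)}$
\end{algorithmic}
\end{algorithm}

The bound~\eqref{eq:main} below is the conclusion of~\cite[Theorem~3]{chen}. There, our $d$ is written as $c_{\min}^{(t-1)}-\|\ve^{(t-1)}\|$, with $c_{\min}^{(t-1)}=\max\{\gamma,\|\ve^{(t-1)}\|\}$.

\begin{theorem}\label{thm:main}
Let $\mA\in\mathbb{R}^{m\times n}$ have unit rows, and let $\vb=\mA\vx^*+\vc$ with $|C|=\beta m$ and $0<\beta<1$. Consider step $t$ of Algorithm~\ref{alg:gwrk}, with total weight $W$, and put
\[
\rho=\|\ve^{(t-1)}\|,\qquad d=\max\{\gamma-\rho,\,0\},\qquad s=s_{\min}(\mA_{C^c}).
\]
If $f_t:[0,\infty)\to[0,\infty)$ is non-increasing and $f_t(\rho)>0$, then
\begin{align}
\mathbb{E}_{t-1}\|\ve^{(t)}\|^2
&\le\Big(1-\frac{f_t(\rho)\,s^2}{W}\Big)\rho^2+\frac{f_t(d)}{W}\,\|\vc\|^2\label{eq:strong}\\
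&\le\Big(1-\frac{f_t(\rho)\,s^2}{m f_t(0)}\Big)\rho^2+\frac{f_t(d)}{(1-\beta)m f_t(\rho)}\,\|\vc\|^2.\label{eq:main}
\end{align}
\end{theorem}

\begin{remark}\label{rem:descent}
By~\eqref{eq:strong}, the squared error decreases in expectation whenever
\[
f_t(d)\,\|\vc\|^2<f_t(\rho)\,s^2\rho^2.
\]
To draw this conclusion from~\eqref{eq:main}, one needs the same inequality with its right side multiplied by $(1-\beta)f_t(\rho)/f_t(0)<1$.
\end{remark}

\begin{remark}\label{rem:rank}
The notation section of~\cite{chen} defines $s_{\min}$ as the smallest \emph{positive} singular value. This agrees with our $s$ when $\mA_{C^c}$ has rank $n$, that is, when the uncorrupted equations determine $\vx^*$. Both proofs rely on $\|\mA_{C^c}\ve^{(t-1)}\|\ge s\rho$, and ours uses no other property of $s$. It therefore also covers the smallest positive singular value whenever $\ve^{(t-1)}$ lies in the row space of $\mA_{C^c}$.

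Without such a restriction, that reading of the theorem is false for every $\mA$ and $C$ with $\operatorname{rank}\mA_{C^c}<n$, such as the $2\times2$ identity with $C=\{2\}$. To see this, let $\ve^{(0)}$ be a unit vector in $\ker\mA_{C^c}$, let $c_j=3$ on $C$, and let $f_1$ be the indicator of $[0,1]$. Only uncorrupted rows can be drawn, and their residuals vanish, so $\|\ve^{(1)}\|=1$. The right side of~\eqref{eq:main} is $1-s^2/m$, which forces $s=0$, as in our convention.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ve=\ve^{(t-1)}$. Since $|\langle\va_j,\ve\rangle|\le\rho$, the residual $r_j=\langle\va_j,\ve\rangle-c_j$ has magnitude at most $\rho$ for $j\notin C$ and at least $d$ for $j\in C$. As $f_t$ is non-increasing and nonnegative,
\begin{equation}\label{eq:weights}
w_j\ge f_t(\rho)\ \ (j\notin C),\qquad
w_j\le f_t(d)\ \ (j\in C),\qquad
0<(1-\beta)m f_t(\rho)\le W\le m f_t(0).
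\end{equation}
If row $j$ is drawn, the new error $\ve-r_j\va_j$ is the sum of the orthogonal vectors $\ve-\langle\va_j,\ve\rangle\va_j$ and $c_j\va_j$, so its squared norm is $\rho^2-\langle\va_j,\ve\rangle^2+c_j^2$. We average over $j$, keep only the uncorrupted rows in the subtracted sum, and apply~\eqref{eq:weights}:
\begin{align}
\mathbb{E}_{t-1}\|\ve^{(t)}\|^2
&=\rho^2-\sum_{j=1}^m\frac{w_j}{W}\langle\va_j,\ve\rangle^2+\sum_{j\in C}\frac{w_j}{W}\,c_j^2\label{eq:identity}\\
&\le\rho^2-\frac{f_t(\rho)}{W}\|\mA_{C^c}\ve\|^2+\frac{f_t(d)}{W}\|\vc\|^2.\nonumber
\end{align}
Now $\|\mA_{C^c}\ve\|\ge s\rho$ gives~\eqref{eq:strong}, and the bounds on $W$ give~\eqref{eq:main}.
\end{proof}

\subsection{Special Cases}

We illustrate the stronger bound~\eqref{eq:strong} on two of the weighting families introduced in~\cite{chen}, keeping the notation and hypotheses of Theorem~\ref{thm:main}.

\subsubsection{Thresholded Weighting Functions}\label{sec:threshold}

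Let $f_t$ be the indicator of $[0,\theta]$, and suppose that $\rho\le\theta<d$. By~\eqref{eq:weights}, uncorrupted rows have weight $1$ and corrupted rows have weight $0$. Thus $W=(1-\beta)m$, and~\eqref{eq:identity} gives
\[
\mathbb{E}_{t-1}\|\ve^{(t)}\|^2=\rho^2-\frac{\|\mA_{C^c}\ve^{(t-1)}\|^2}{(1-\beta)m}\le\Big(1-\frac{s^2}{(1-\beta)m}\Big)\rho^2.
\]
The right side is exactly that of~\eqref{eq:strong}, and it is the RK bound of~\cite{sv} for the uncorrupted subsystem. Equality holds when $\ve^{(t-1)}$ is a multiple of a unit vector attaining $s_{\min}(\mA_{C^c})$.

\subsubsection{Exponential Weighting Functions}

For exponential weights, the bound in~\cite[Corollary~5]{chen} involves the iterate-dependent matrix $\tilde{\mA}_{C^c}$. The weight ratio computed there, combined with Remark~\ref{rem:descent}, gives a condition for expected decrease that does not involve this matrix.

\begin{corollary}\label{cor:exp}
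Let $f_t(r)=\exp(-r^2/g)$, where $0<g\le\kappa\rho^\alpha$ for constants $\kappa,\alpha>0$. Then $\mathbb{E}_{t-1}\|\ve^{(t)}\|^2<\rho^2$ whenever
\[
0<\rho<\frac{\gamma}{2}
\qquad\text{and}\qquad
\|\vc\|^2\exp\Big(-\frac{\gamma(\gamma-2\rho)}{\kappa\rho^\alpha}\Big)<s^2\rho^2.
\]
If $s>0$, both conditions hold for all sufficiently small $\rho>0$.
\end{corollary}

\begin{proof}
Here $d=\gamma-\rho$, so $d^2-\rho^2=\gamma(\gamma-2\rho)>0$ and
\[
\frac{f_t(d)}{f_t(\rho)}=\exp\Big(-\frac{\gamma(\gamma-2\rho)}{g}\Big)\le\exp\Big(-\frac{\gamma(\gamma-2\rho)}{\kappa\rho^\alpha}\Big).
\]
Remark~\ref{rem:descent} gives the first claim. The last expression is $o(\rho^2)$ as $\rho\to0$, which gives the second.
\end{proof}

\section{Conclusions and Discussion}

We have shown that the main theorem of~\cite{chen} follows from the classical argument for noisy RK once the sampling probabilities are bounded. The four weight-dependent factors in~\eqref{eq:main} are exactly the four bounds in~\eqref{eq:weights}: one for the weight of an uncorrupted row, one for the weight of a corrupted row, and two for the total weight. Leaving the total weight unestimated gives the stronger bound~\eqref{eq:strong}.

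\subsection{Future Work}

Like the original theorem, our results concern a single step. Corollary~\ref{cor:exp} gives expected decrease near $\vx^*$, but it gives no uniform rate and does not show that the iterates reach that neighborhood. We therefore do not settle the question, raised in~\cite{chen}, of a horizon-free guarantee for exponential weights. Sharper lower bounds on the weights of typical uncorrupted rows, inserted in~\eqref{eq:identity}, would be a natural next step.

\end{document}
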